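# Inexact and faulty solution of NLP subproblems in MINLP

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a convex mixed integer nonlinear program (MINLP) with $n$ bounded integer variables and $D$ integer assignments. Li and Vicente showed that outer approximation and generalized Benders decomposition find the best of the points that an inexact subproblem solver would return. They require residual bounds for all pairs of assignments and a correct feasibility verdict on every subproblem.

We assume only that one best point is cut off by at most $\kappa$ subproblems. The errors may be arbitrarily large, may include false reports of infeasibility, and recur when a subproblem is solved again. For given $\kappa$, we prove that some $O(2^n(\kappa+n^2))$ subproblems define a disjunctive master problem with the correct value. We also give an algorithm that finds a best point in $O(2^n(\kappa+1+\log^+(D/2^n)))$ solver calls. On suitable boxes, the smaller of this bound and $D$ is optimal up to an absolute constant among methods, possibly randomized, that see the problem only through such calls. Only solver calls are counted.

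**Keywords:** Mixed integer nonlinear programming, outer approximation, generalized Benders decomposition, inexactness, persistent errors, centerpoints.

## 1 Introduction

Convex MINLP problems are commonly solved by decomposition. The two classical schemes are the generalized Benders decomposition (GBD) of Geoffrion [13] and the outer approximation (OA) of Duran and Grossmann [10], developed further in [12, 6]. Both fix the integer variables, solve the resulting nonlinear programming (NLP) subproblem, and turn its solution into cuts for a master problem. Their convergence proofs take this solution to be exact.

Li and Vicente [17] allowed residuals in the Karush–Kuhn–Tucker conditions and built them into the cuts. Their main results, Theorems 2.1 and 2.2 of [17] and the GBD counterparts, state that the master problem is equivalent to a perturbed MINLP, which the algorithms solve in finitely many steps. The residuals must obey bounds for every pair of integer assignments, and the solver must never misjudge feasibility. The authors note that the first hypothesis involves solving all subproblems, and they record violations of it in many of their runs. They leave the removal of the second open.

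Later treatments of inexactness also constrain every cut. Van Ackooij, Frangioni and de Oliveira [23] use inexact cuts that remain valid. Kerger et al. [15] allow a uniformly small error in each answer, with feasibility reported correctly. Tamm and Kronqvist [22] cure cycling in OA by adding valid gradient cuts, and obtain finite convergence without an iteration bound. For exact answers, the centerpoint method of Basu and Oertel [4] minimizes a convex function over the $D$ integer points of a convex set in $\mathbb R^n$ with $O(2^n\log D)$ queries. Lower bounds are given in [4, 3].

Grossly wrong answers have been studied in search problems. They can be handled by weighting the candidates when questions may be repeated [20], and related methods exist for continuous domains [16, 19]. A deterministic NLP solver, however, returns the same wrong cut each time it is asked. For such *persistent* errors, a sorted array of length $D$ with $\kappa$ corrupted cells can be searched in $\Theta(\kappa+\log D)$ steps [11, 7]. We know of no corresponding result in $\mathbb Z^n$. The obstacle is that the integer centerpoint of the weighted candidates may already have been visited. The quantitative Doignon theorem [1] supplies further central points, but with a guarantee that weakens as their number grows.

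In this paper we replace both hypotheses of [17] by a fault budget $\kappa$. Their hypotheses imply ours with $\kappa=0$. We prove equivalence with a master problem whose size does not depend on the range of the variables (Theorem 2.1). We strengthen finite termination to an explicit bound on the number of solver calls (Theorem 2.2), and give a matching worst-case lower bound (Theorem 4.1). Each fault turns out to cost order $2^n$ calls, additively. The main new tool is Lemma 2.1, which finds many disjoint sets of central integer points with only a constant loss in depth.

We consider the problem

$$
\mathrm P:\qquad \min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad x\in Z:=X\cap\mathbb Z^n,\quad y\in Y .
$$

Here $n\ge1$, $X$ is a polytope, and $Y$ is a polyhedron whose inequalities may be repeated among the $m$ rows of $g$. The functions $f$ and $g$ are convex and continuously differentiable on $X\times Y$. We index the assignments as $Z=\{x^l:l\in J\}$ and put

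$$
D=|Z|\ge1,\qquad L=\max\{0,\log_2(D/2^n)\}.
$$

A *call* at $x^l$ attempts to solve P with $x=x^l$. If it finds no feasible point, it attempts to minimize $u$ subject to $g_i(x^l,y)\le u$, $i=1,\dots,m$. The answer depends only on the assignment and is of one of two types, which split $J$ into sets $T$ and $S$:

- For $j\in T$, the solver returns $y^j\in Y$ with $g(x^j,y^j)\le0$, and multipliers $\lambda^j\ge0$.
- For $k\in S$, it reports infeasibility and returns $y^k\in Y$, $u^k>0$, and multipliers $\mu^k\ge0$ with $\mu^k\ne0$.

These conditions can be checked on the answer itself. The subproblem of an index $k\in S$ may well be feasible.

A superscript $l$ on $f$, $g$ or their gradients denotes evaluation at $(x^l,y^l)$. The residuals, on whose size we impose no bound, are

$$
r^j=\nabla_yf^j+\sum_i\lambda_i^j\nabla_yg_i^j,\qquad s_i^j=\lambda^j_ig_i^j, \tag{1}
$$

$$
v^k=\sum_i\mu_i^k\nabla_yg_i^k,\qquad w^k=1-\sum_i\mu_i^k,\qquad z_i^k=\mu_i^k(g_i^k-u^k). \tag{2}
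$$

Set $F^l=f^l$ for $l\in T$ and $F^l=+\infty$ for $l\in S$. As in [17], the perturbed problem is

$$
\mathcal P:\qquad f^*=\min_{l\in J}F^l .
$$

Optimal values are understood as infima, equal to $+\infty$ for infeasible problems.

Section 2 treats OA. Section 3 extends the results to GBD and relates the output to the original problem P. Section 4 gives the lower bound, and Section 5 discusses limitations. A sampling argument is deferred to the Appendix.

## 2 Fault-tolerant outer approximation

### 2.1 Equivalence of the perturbed problem and a small master problem for OA

We keep the cuts of [17] and group them by subproblem. For $j\in T$, the *block* $B_j$ is the set of $(x,y,\alpha)$ satisfying

$$
\begin{aligned}
f^j+(\nabla_xf^j)^\top(x-x^j)+(\nabla_yf^j-r^j)^\top(y-y^j)&\le\alpha,\\
g_i^j+(\nabla_xg_i^j)^\top(x-x^j)+(\nabla_yg_i^j)^\top(y-y^j)&\le t_i^j,\qquad i=1,\dots,m.
\end{aligned}
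$$

For $k\in S$, the block $B_k$ is given by

$$
\begin{aligned}
f^k+(\nabla_xf^k)^\top(x-x^k)+(\nabla_yf^k)^\top(y-y^k)&\le\alpha,\\
g_i^k+(\nabla_xg_i^k)^\top(x-x^k)+\Big(\nabla_yg_i^k-\frac{v^k}{1-w^k}\Big)^\top(y-y^k)&\le a_i^k,\qquad i=1,\dots,m.
\end{aligned}
$$

Here $t_i^j=s_i^j/\lambda_i^j$ and $a_i^k=(z_i^k-w^ku^k/m_0)/\mu_i^k$, where $m_0$ counts the positive entries of $\mu^k$. A right-hand side is taken to be zero when its multiplier vanishes. Define

$$
c^j=\nabla_xf^j+\sum_i\lambda_i^j\nabla_xg_i^j,\qquad c^k=\sum_i\mu_i^k\nabla_xg_i^k,\qquad H_l=\{x\in\mathbb R^n:(c^l)^\top(x-x^l)\ge0\}.
$$

Note that $x^l\in H_l$. For $Q\subseteq J$, let $N_Q(x)$ be the number of $l\in Q$ with $x\in H_l$.

Add the constraint rows of $B_j$, weighted by $\lambda^j$, to its objective row. Likewise, add up the constraint rows of $B_k$ with weights $\mu^k$. The terms in $y$ cancel by (1) and (2). Moreover, $\sum_i\lambda_i^jt_i^j=\sum_i\lambda^j_ig^j_i$ and $\sum_i\mu_i^ka_i^k=\sum_i\mu_i^kg_i^k-u^k$. Hence

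$$
f^j+(c^j)^\top(x-x^j)\le\alpha\ \text{ on }B_j,\qquad u^k+(c^k)^\top(x-x^k)\le0\ \text{ on }B_k. \tag{3}
$$

We will use only two properties of the blocks:

$$
(x^j,y^j,f^j)\in B_j\quad\text{for all }j\in T, \tag{4}
$$

$$
(x,y,\alpha)\in B_l\ \text{ and }\ x\in H_l\quad\Longrightarrow\quad\alpha\ge F^l. \tag{5}
$$

Property (4) holds because $g^j\le0$ and each $t_i^j$ is $g_i^j$ or $0$. Property (5) follows from (3). For $l\in S$ its premise is impossible, since $u^l>0$.

Fix an integer $\kappa\ge0$. In our master problem a point may disregard $\kappa$ blocks, in the spirit of [18], but not the block of its own assignment. For $Q\subseteq J$, it reads

$$
\mathcal P_\kappa(Q):\qquad
\begin{aligned}
\min\ \ &\alpha\\
\text{s.t.}\ \ &(x,y,\alpha)\in B_l\quad\forall\, l\in Q\setminus E,\\
&E\subseteq\{l\in Q:x^l\ne x\},\quad |E|\le\kappa,\\
&x\in Z,\quad y\in Y,\quad\alpha\in\mathbb R .
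\end{aligned}
$$

The set $E$ is a decision variable, so this is a finite disjunction of mixed integer linear programs. Its feasible set in $(x,y,\alpha)$ shrinks as $Q$ grows. The master problem of [17] is $\mathcal P_0(J)$.

Let $\nu$ be the least number of blocks that cut off a solution of $\mathcal P$:

$$
\nu=\min_{j\in T,\ f^j=f^*}\big|\{l\in J:(x^j,y^j,f^j)\notin B_l\}\big|,
$$

with $\nu=0$ if $T=\emptyset$.

**Assumption 2.1** *We have $\nu\le\kappa$.*

Under the hypotheses of [17], every point $(x^j,y^j,f^j)$ with $j\in T$ lies in every block (Part II-A of the proof of their Theorem 2.1), so $\nu=0$. Assumption 2.1 concerns a single point, and it allows $\kappa$ blocks to be violated there by any amount.

Our proofs rest on a result about integer points. For a probability distribution $\sigma$ on $Z$, the halfspace depth of $x$ is

$$
\operatorname{dep}_\sigma(x)=\min_{c\in\mathbb R^n}\sigma(\{x':c^\top(x'-x)\ge0\}).
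$$

Thus $\sigma(H_l)\ge\operatorname{dep}_\sigma(x^l)$, whatever the solver answers.

Doignon's theorem [9] states that if a finite family of convex sets in $\mathbb R^n$ has no common point in $\mathbb Z^n$, then some subfamily with at most $2^n$ members has none. By an affine change of variables, the same holds for any translate of a full-rank lattice. The theorem yields one integer point of depth at least $2^{-n}$ [4]. We apply it to all cosets of a suitable sublattice, chosen by linear hashing [8] and analyzed with the parity argument familiar from [5].

**Lemma 2.1** *Let $q$ be an odd prime and let $\sigma$ be a probability distribution on $Z$ with $\sigma(x)\le1/M$ for all $x$. Suppose that*

$$
\gamma:=\frac12\Big(1-\frac1q-\sqrt{\frac{2^nq}{M}}\Big)>0 .
$$

*Then there are $q$ pairwise disjoint sets $W_t\subseteq Z$, each satisfying*

$$
|W_t|\le2^n\qquad\text{and}\qquad\sum_{x\in W_t}\operatorname{dep}_\sigma(x)\ge\gamma .
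$$

**Proof.**

**Part I. Choosing the sublattice.** As long as the support contains two distinct points congruent modulo $q\mathbb Z^n$, subtract the smaller of their masses from both. Each step shrinks the support, so we reach a decomposition

$$
\sigma=\tau+\sum_i\omega_i(\delta_{a_i}+\delta_{b_i}),\qquad \tau(Z)+2\sum_i\omega_i=1 .
$$

Here $\delta_a$ is the unit mass at $a$, we have $0\le\tau\le\sigma$, and the points in the support of $\tau$ are pairwise incongruent modulo $q\mathbb Z^n$. Each difference $b_i-a_i$ equals a primitive integer vector $e_i$ times a positive multiple of $q$.

Let $h(x)=\zeta^\top x \bmod q$, with $\zeta$ uniform in $\mathbb Z_q^n$. For an integer vector $x\notin q\mathbb Z^n$, the probability that $h(x)=0$ is $1/q$. For $\epsilon\in\{0,1\}^n$ and $s\in\mathbb Z_q$, consider the cell

$$
K_{\epsilon,s}=\{x\in\mathbb Z^n: x\equiv\epsilon \ (\mathrm{mod}\ 2),\ h(x)=s\}.
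$$

Put $\tau_{\epsilon,s}=\tau(K_{\epsilon,s})$ and $\tau_\epsilon=\sum_s\tau_{\epsilon,s}$. The latter does not depend on $h$. Define

$$
U=\sum_{i:\,h(e_i)=0}\omega_i,\qquad V=\sum_{\epsilon,s}\big|\tau_{\epsilon,s}-\tau_\epsilon/q\big| .
$$

Since each $e_i$ is primitive, $\mathbb E\,U\le1/(2q)$. Two distinct points in the support of $\tau$ have the same value of $h$ with probability $1/q$. Therefore

$$
\mathbb E\sum_{\epsilon,s}\big(\tau_{\epsilon,s}-\tau_\epsilon/q\big)^2=\sum_\epsilon\Big(\mathbb E\sum_s\tau_{\epsilon,s}^2-\frac{\tau_\epsilon^2}q\Big)=\Big(1-\frac1q\Big)\sum_x\tau(x)^2\le\frac1M .
$$

The Cauchy–Schwarz inequality gives $\mathbb E\,V\le\sqrt{2^nq/M}$. We can thus fix $h$ so that

$$
U+V/2\le 1/2-\gamma. \tag{6}
$$

**Part II. Showing that a convex set missing a coset has mass at most $1-\gamma$.** Let $t\in\mathbb Z_q$ and let $C\subseteq\mathbb R^n$ be convex and disjoint from $h^{-1}(t)$.

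If $h(e_i)\ne0$, then $h$ takes every value on the points $a_i,a_i+e_i,\dots,a_i+(q-1)e_i$. These lie on the segment $[a_i,b_i]$, so $C$ cannot contain both endpoints. The pairs therefore contribute at most $\sum_i\omega_i+U$ to $\sigma(C)$.

Let $I_\epsilon$ be the set of $s$ for which $C$ meets $K_{\epsilon,s}$. If $x\in K_{\epsilon,s}$ and $x'\in K_{\epsilon,2t-s}$, their midpoint is integral. Since $q$ is odd, $h$ takes the value $t$ there. Hence $I_\epsilon$ and $2t-I_\epsilon$ are disjoint, and $|I_\epsilon|\le q/2$. The deviations $\tau_{\epsilon,s}-\tau_\epsilon/q$ sum to zero, so their positive parts sum to $V/2$. Consequently

$$
\tau(C)\le\sum_\epsilon\sum_{s\in I_\epsilon}\tau_{\epsilon,s}\le\frac{\tau(Z)}2+\frac V2 .
$$

Adding the two contributions and using (6), we get $\sigma(C)\le 1/2+U+V/2\le1-\gamma$.

**Part III. Constructing the sets $W_t$.** Each $h^{-1}(t)$ is nonempty, since otherwise $C=\mathbb R^n$ would contradict Part II. It is thus a translate of the full-rank lattice $\ker h$.

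For each $x\in Z\cap h^{-1}(t)$, let $G_x\ni x$ be a set attaining the minimum in the definition of $\operatorname{dep}_\sigma(x)$. The set $X$ and the complements of these $G_x$ are convex and have no common point in $h^{-1}(t)$. By Doignon's theorem, there is $W_t\subseteq Z\cap h^{-1}(t)$ with $|W_t|\le2^n$ such that the convex set $X\setminus\bigcup_{x\in W_t}G_x$ misses $h^{-1}(t)$. Since $\sigma(X)=1$, Part II gives $\sum_{x\in W_t}\sigma(G_x)\ge\gamma$. The sets $W_t$ lie in different cosets and are therefore disjoint. ∎

We can now prove the equivalence.

**Theorem 2.1** *Let P and the solver be as in the Introduction, and let $\kappa\ge0$. There is a set $Q_0\subseteq J$ with*

$$
|Q_0|\le C_0\,2^n(\kappa+n^2),
$$

*where $C_0$ is an absolute constant, such that the following holds whenever $Q_0\subseteq Q\subseteq J$. The optimal value of $\mathcal P_\kappa(Q)$ is at least $f^*$, and under Assumption 2.1 it equals $f^*$.*

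**Proof.**

**Part I. Finding $Q_0$ such that $N_{Q_0}(x^j)>\kappa$ for all $j\notin Q_0$.** By Bertrand's postulate, there is a prime $q$ between $1000(\kappa+n^2)$ and $2000(\kappa+n^2)$. Let $M=2^{n+4}q$, so that $\gamma\ge1/4$ in Lemma 2.1. If $D<M$, take $Q_0=J$.

Otherwise, let $\Sigma$ be the nonempty polytope of distributions on $Z$ bounded by $1/M$, and let

$$
\Xi=\Big\{\xi\in[0,1]^J:\sum_l\xi_l\le2^nq\Big\}.
$$

For each $\sigma\in\Sigma$, the indicator vector of $\bigcup_tW_t$ belongs to $\Xi$ and satisfies $\sum_l\xi_l\,\sigma(H_l)\ge q/4$. By the minimax theorem, a single $\xi\in\Xi$ satisfies this inequality for all $\sigma\in\Sigma$. The set

$$
Z_0=\Big\{x\in Z:\sum_{l:\,x\in H_l}\xi_l<q/4\Big\} \tag{7}
$$

has fewer than $M$ points, since otherwise the uniform distribution on $Z_0$ would violate the inequality.

Lemma A.1 rounds $\xi$ to a set $Q_1$ with $|Q_1|\le2^{n+2}q$ and $N_{Q_1}(x)>q/32\ge\kappa$ on $Z\setminus Z_0$. Let $Q_0$ consist of $Q_1$ and the indices of $Z_0$. Then $|Q_0|\le20\cdot2^nq$.

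**Part II. Showing that the optimal value is at least $f^*$.** Let $(x^j,y,\alpha)$ be feasible for $\mathcal P_\kappa(Q)$ with exception set $E$. We claim that some $l\in Q\setminus E$ has $x^j\in H_l$. If $j\in Q_0$, take $l=j$. If $j\notin Q_0$, use $N_{Q_0}(x^j)>\kappa\ge|E|$. By (5), $\alpha\ge F^l\ge f^*$.

**Part III. Showing that the optimal value is at most $f^*$.** There is nothing to prove if $T=\emptyset$. Otherwise let $j$ attain the minimum defining $\nu$, and let $E$ index the blocks in $Q$ violated by $(x^j,y^j,f^*)$. Then $|E|\le\kappa$ by Assumption 2.1, and $j\notin E$ by (4). So this point is feasible. ∎

Taking $\kappa=0$ and $Q=J$ recovers [17, Theorem 2.1].

**Remark 2.1** For $\kappa\ge n^2$, the bound on $|Q_0|$ has the best possible order. Take $X=[0,1]^{n-1}\times[0,\kappa]$ and $f=\sum_{i<n}x_i(x_i-1)$, with no constraints, so that $f^*=0$. At an assignment $x$, the cut of $x^l$ bounds $\alpha$ below by minus the number of indices $i<n$ with $x_i\ne x^l_i$. If $j\notin Q$, then $x^j$ may disregard the at most $\kappa$ cuts for which this number is zero, and $\alpha=-1$ is feasible. Hence all $2^{n-1}(\kappa+1)$ subproblems are needed.

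### 2.2 Fault-tolerant OA algorithm

The set $Q_0$ above depends on all answers of the solver. An algorithm must choose its calls using only the answers already received.

Let $Q$ index the visited assignments and let UBD be the best value found. The *candidates* are

$$
A=\{x\in Z:\ (x,y,\alpha)\text{ is feasible for }\mathcal P_\kappa(Q)\text{ for some }y\text{ and some }\alpha<\mathrm{UBD}\}. \tag{8}
$$

We halve the weight of a candidate each time it lies in a new set $H_l$, and call the solver at a deepest unvisited assignment. The weights are capped so that Lemma 2.1 applies. Capped weights and their entropy analysis come from smooth boosting [21, 2].

**Algorithm 2.1 (Fault-tolerant outer approximation)**

**Initialization.** Given $\kappa$, set $M=2^{n+6}(\kappa+1)$, $Q=\emptyset$, $A=Z$, and $\mathrm{UBD}=+\infty$.

**REPEAT**

1. If $|A|<M$, choose any $l$ with $x^l\in A$. Otherwise define
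$$
\sigma(x)=\min\{1/M,\ \theta\,2^{-N_Q(x)}\}\ \text{ on }A,\qquad\sigma(x)=0\ \text{ on }Z\setminus A,
$$
with $\theta>0$ such that $\sigma(Z)=1$, and choose $l\in J\setminus Q$ maximizing $\operatorname{dep}_\sigma(x^l)$.
2. Call the solver at $x^l$, form $B_l$ and $H_l$, and add $l$ to $Q$.
3. If $F^l<\mathrm{UBD}$, store $(x^l,y^l)$ as the incumbent and set $\mathrm{UBD}=F^l$.
4. Update $A$ by (8).

**UNTIL** $A=\emptyset$.

A suitable $\theta$ exists because the total mass grows continuously from $0$ and reaches $|A|/M\ge1$. The deepest unvisited assignment need not be a candidate.

**Theorem 2.2** *Let P and the solver be as in the Introduction, and let $\kappa\ge0$. Whatever the residuals and the feasibility verdicts, Algorithm 2.1 stops after at most*

$$
\min\big\{D,\ 2^n\big(76(\kappa+1)+12L\big)\big\} \tag{9}
$$

*calls. At termination, $\mathrm{UBD}\le\alpha$ for every feasible point $(x,y,\alpha)$ of $\mathcal P_\kappa(J)$. Under Assumption 2.1, either the incumbent solves $\mathcal P$, or $\mathrm{UBD}=+\infty$ and $T=\emptyset$.*

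**Proof.**

**Part I. Showing finiteness and correctness.** The set $A$ never grows, because $Q$ grows and UBD does not increase. Let $x\in A$, with corresponding $y$, $\alpha$ and $E$. We have $\alpha<\mathrm{UBD}\le F^l$ for all $l\in Q$. By (5), every $l\in Q$ with $x\in H_l$ must belong to $E$. Since $x^l\in H_l$, it follows that

$$
\text{every }x\in A\text{ is unvisited and satisfies }N_Q(x)\le\kappa. \tag{10}
$$

Thus Step 1 always selects a new assignment, and there are at most $D$ calls.

A feasible point of $\mathcal P_\kappa(J)$ is feasible for $\mathcal P_\kappa(Q)$. Once $A=\emptyset$, it must have $\alpha\ge\mathrm{UBD}$. Under Assumption 2.1, Theorem 2.1 with $Q=J$ then gives $\mathrm{UBD}\le f^*$. The reverse inequality always holds.

**Part II. Showing that a deep unvisited assignment exists when $|A|\ge M$.** By (10), the visited assignments have small total depth:

$$
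\sum_{l\in Q}\operatorname{dep}_\sigma(x^l)\le\sum_{l\in Q}\sigma(H_l)=\sum_{x\in A}\sigma(x)N_Q(x)\le\kappa .
$$

Choose a prime $q=\rho(\kappa+1)$ with $4\le\rho\le8$. The function $1/\rho+\sqrt\rho/16$ decreases on $[4,8]$ and equals $3/8$ at $\rho=4$. Hence the constant $\gamma$ of Lemma 2.1 satisfies

$$
\gamma-\frac\kappa q\ \ge\ \frac12-\frac1\rho-\frac{\sqrt\rho}{16}\ \ge\ \frac18 .
$$

In one of the $q$ disjoint sets $W_t$, the visited points have total depth at most $\kappa/q$. Its unvisited points number at most $2^n$ and have total depth at least $1/8$. The index $l$ chosen in Step 1 therefore satisfies

$$
\sigma(H_l)\ge\operatorname{dep}_\sigma(x^l)\ge2^{-n-3}. \tag{11}
$$

**Part III. Counting the calls.** Let $A_p$, $N_p$, $\sigma_p$ and $\theta_p$ be the values of $A$, $N_Q$, $\sigma$ and $\theta$ in Step 1 of iteration $p=0,1,\dots$. The iterations with $|A_p|\ge M$, if any, come first. For these define

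$$
\varphi_p=\sum_{x\in A_p}\sigma_p(x)\ln\big(\sigma_p(x)2^{N_p(x)}\big).
$$

Then $\varphi_0=-\ln D$, and (10) gives $\varphi_p\le\kappa\ln2-\ln M$.

Suppose that $|A_{p+1}|\ge M$. We first observe that

$$
\sum_{x\in A_p}\big(\sigma_{p+1}(x)-\sigma_p(x)\big)\ln\frac{\sigma_p(x)2^{N_p(x)}}{\theta_p}\ \ge\ 0 . \tag{12}
$$

Indeed, each logarithm is nonpositive, and it is nonzero only if $\sigma_p(x)=1/M\ge\sigma_{p+1}(x)$. Both distributions have total mass one on $A_p$, so (12) is equivalent to

$$
\sum_{x\in A_{p+1}}\sigma_{p+1}(x)\ln\big(\sigma_p(x)2^{N_p(x)}\big)\ge\varphi_p .
$$

Let $\chi$ be the indicator of the set $H_l$ obtained in iteration $p$, so that $N_{p+1}=N_p+\chi$. The last inequality, Jensen's inequality and (11) give

$$
\varphi_{p+1}-\varphi_p\ \ge\sum_{x\in A_{p+1}}\sigma_{p+1}(x)\ln\frac{\sigma_{p+1}(x)}{\sigma_p(x)2^{-\chi(x)}}\ \ge\ -\ln\Big(1-\frac{\sigma_p(H_l)}2\Big)\ \ge\ 2^{-n-4}.
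$$

Thus $|A_p|\ge M$ implies

$$
p\le2^{n+4}\big(\kappa\ln2+\ln(D/M)\big)\le12\cdot2^n(\kappa+L).
$$

There are at most $1+12\cdot2^n(\kappa+L)$ such iterations. Every later iteration removes a candidate, so at most $M-1$ follow. The sum is at most $2^n(76(\kappa+1)+12L)$. ∎

Part I applies equally if Step 1 always picks an arbitrary candidate. With $\kappa=0$, this recovers [17, Theorem 2.2].

The budget is needed in order to stop. A solution of $\mathcal P$ can be reached without knowing it.

**Corollary 2.1** *Run Algorithm 2.1 successively with budgets $\kappa_i=2^i\lceil1+L\rceil-1$, $i=0,1,\dots$, keeping the best point found. If $T\ne\emptyset$, this point solves $\mathcal P$ after at most $352\cdot2^n\max\{\nu,1+L\}$ calls. No condition on the residuals or verdicts is required.*

**Proof.** By (9), run $i$ makes at most $88\cdot2^n(\kappa_i+1)$ calls. The first run with $\kappa_i\ge\nu$ solves $\mathcal P$ and has $\kappa_i+1\le2\max\{\nu,1+L\}$. Summing the geometric series gives the bound. ∎

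## 3 Fault-tolerant generalized Benders decomposition

### 3.1 Equivalence and termination for GBD

Let $B_l^{\rm GBD}$ be the set defined by the corresponding inequality in (3). By (2), these inequalities are the inexact GBD cuts of [17]. We also consider blocks that retain only the direction of the cut:

$$
B_l^{\rm H}=\{(x,y,\alpha):\ x\notin H_l\ \text{ or }\ \alpha\ge F^l\}.
$$

Neither family involves $y$. Since $B_l\subseteq B_l^{\rm GBD}\subseteq B_l^{\rm H}$, the corresponding fault numbers satisfy $\nu^{\rm H}\le\nu^{\rm GBD}\le\nu$.

**Theorem 3.1** *Theorems 2.1 and 2.2 and Corollary 2.1 remain true when $(B_l,\nu)$ is replaced throughout by $(B_l^{\rm GBD},\nu^{\rm GBD})$ or by $(B_l^{\rm H},\nu^{\rm H})$.*

**Proof.** Both families satisfy (4) and (5), the only properties of the blocks used in the proofs. ∎

### 3.2 Accuracy for the original problem

Convexity of $f$ and $g$ has not been used in the proofs so far. It converts residuals into a guarantee for P, and allows small errors in all subproblems to be combined with arbitrary errors in $\kappa$ of them.

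Fix a feasible point $(\hat x,\hat y)$ of P, for instance an optimal one, and let $\varepsilon\ge0$. Call an index $l$ *accurate* if

$$
\begin{aligned}
&l\in T\quad\text{and}\quad\|s^l\|_1+\|r^l\|_2\,\|\hat y-y^l\|_2\le\varepsilon,\qquad\text{or}\\
&l\in S\quad\text{and}\quad\|z^l\|_1+\|v^l\|_2\,\|\hat y-y^l\|_2<(1-w^l)u^l .
\end{aligned}
$$

**Theorem 3.2** *Suppose that the index of $\hat x$ is accurate and that at most $\kappa$ indices are not. Then Algorithm 2.1 with the blocks $B_l^{\rm H}$ returns, within (9) calls, a feasible point of P of value at most $f(\hat x,\hat y)+\varepsilon$.*

**Proof.** Let $l$ be accurate with $\hat x\in H_l$. If $l\in S$, convexity and (2) give

$$
0\ge(\mu^l)^\top g(\hat x,\hat y)\ge(1-w^l)u^l+\sum_iz_i^l+(c^l)^\top(\hat x-x^l)+(v^l)^\top(\hat y-y^l)>0,
$$

which is impossible. So $l\in T$. Convexity of $f+(\lambda^l)^\top g$, feasibility of $(\hat x,\hat y)$ and (1) give

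$$
f(\hat x,\hat y)\ge f^l+\sum_is_i^l+(c^l)^\top(\hat x-x^l)+(r^l)^\top(\hat y-y^l)\ge f^l-\varepsilon .
$$

Hence $(\hat x,\hat y,f(\hat x,\hat y)+\varepsilon)$ lies in $B_l^{\rm H}$ for every accurate $l$. It is feasible for $\mathcal P_\kappa(J)$, with the inaccurate indices as exceptions, and Theorem 3.1 applies. ∎

The algorithm needs neither $\varepsilon$ nor a bound on $Y$. Some condition at $\hat x$ is unavoidable, since the solver could declare the only feasible assignment infeasible. If all but $\kappa$ subproblems have zero residuals, the theorem shows that the output is at least as good as every feasible point of those subproblems.

## 4 Worst-case examples

We now show that (9) has the right order. In this section a *method* knows $X$ and $\kappa$, and learns about the problem only through calls at assignments. Each call also reveals $f^l$ and $\nabla f^l$. The method *succeeds* if it makes a call at an optimal assignment of $\mathcal P$.

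The use of $2^{n-1}$ independent lines, with a binary search on each, follows Basu and Oertel [4]. We end each search in an interval on which small residuals can conceal the optimum.

**Theorem 4.1** *Let $n\ge1$, $R\ge2$ and $\kappa\ge0$ be integers, let $\delta>0$, and let $X=[0,1]^{n-1}\times[1,R]$. Consider the instances with $Y=\mathbb R$, no constraints, a smooth convex objective, $T=J$, all $|r^j|\le\delta$, and $\nu\le\kappa$, in which P and $\mathcal P$ have the same unique optimal assignment. If a possibly randomized method makes at most $N$ calls and succeeds with probability at least $1/2$ on each such instance, then*

$$
N\ge\frac1{16}\min\{D,\ 2^n(\kappa+1+L)\}.
$$

**Proof.** Here $D=2^{n-1}R$ and $L=\log_2R-1$. Put

$$
b=\min\{\kappa+1,R\},\qquad d=\lfloor\log_2(R/b)\rfloor,\qquad K=4R.
$$

We write assignments as $(\omega,s)$, where $\omega\in\{0,1\}^{n-1}$ names a *line*.

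**Part I. Constructing a random instance.** On each line let $I^\omega_{-1}=\{1,\dots,R\}$ and $I_0^\omega=\{1,\dots,b2^d\}$. For $i=1,\dots,d$, let $I_i^\omega$ be the left or right half of $I_{i-1}^\omega$, according to an independent fair coin. Call $(\omega,s)$ *inner* if $s\in I_d^\omega$. Choose $x^*$ uniformly among the $2^{n-1}b$ inner assignments.

Let $m_0^\omega=b2^d+1/2$. For $i\ge1$, let $m_i^\omega$ be the half-integer midpoint of $I_{i-1}^\omega$. Define

$$
\phi_i^\omega(s)=\pm K^{d+1-i}(s-m_i^\omega),\qquad i=0,\dots,d,
$$

with the sign that makes $\phi_i^\omega$ negative on $I_i^\omega$. The affine function

$$
\Delta_\omega(x)=K^{d+2}\sum_{i<n}\big(\omega_i(1-x_i)+(1-\omega_i)x_i\big)
$$

vanishes on line $\omega$ and is at least $K^{d+2}$ on the other lines. Consider the convex *pieces*

$$
\phi_i^\omega(x_n)-\Delta_\omega(x),\qquad-\delta y-\Delta_\omega(x),\qquad\psi(x)=-1+\frac{\|x-x^*\|_2^2}{2(n+R^2)},
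$$

for all $\omega$ and $i$. Note that $-1\le\psi\le-1/2$ on $Z$.

Let $f$ be their standard regularized maximum. That is, add to each piece an independent random constant with a smooth even density supported in $[-1/8,1/8]$, and take the expectation of the maximum. Then $f$ is smooth and convex, and $f\ge\psi$. Wherever one piece exceeds all others by more than $1/4$, $f$ coincides with that piece on a neighborhood.

The solver returns $y=2/\delta$ at $x^*$ and $y=0$ at every other assignment.

**Part II. Checking that the instance is admissible.** At an assignment $(\omega,s)$ with $y\ge0$, the pieces of other lines are at most $RK^{d+1}-K^{d+2}\le-2$. There are three cases.

- Suppose $s\in I_{i-1}^\omega\setminus I_i^\omega$ and $y=0$. Then $\phi_i^\omega(s)\ge K^{d+1-i}/2$. The functions $\phi^\omega_{i'}$ are negative at $s$ for $i'<i$, and at most $K^{d+1-i}/4$ for $i'>i$. So the piece $\phi_i^\omega-\Delta_\omega$ leads by at least $2$, and the residual is zero.
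- Suppose $(\omega,s)$ is inner and $y=0$. All $\phi_i^\omega(s)$ are at most $-K/2$. The piece $-\delta y-\Delta_\omega$ has value $0$ and leads by at least $1/2$. The residual is $-\delta$.
- At $(x^*,2/\delta)$, the piece $\psi$ has value $-1$ and leads by at least $1$. The residual is zero.

Since $f\ge\psi$, both P and $\mathcal P$ have value $-1$ and the unique optimal assignment $x^*$.

Cuts with zero residual are linearizations of $f$, so they hold at $(x^*,2/\delta,-1)$. The other cuts read $-\Delta_\omega(x)\le\alpha$, and fail at that point only if $x^*$ lies on line $\omega$. Therefore $\nu=b-1\le\kappa$.

**Part III. Bounding the probability of success.** By averaging, we may fix the random choices of the method so that it succeeds with probability at least $1/2$ over our instance.

Consider a *reference run*, of at most $N$ calls, in which the solver returns $y=0$ at $x^*$ as well. By Part II, this run depends on the coins but not on $x^*$. It agrees with the true run until $x^*$ is called. If $G$ is the number of distinct inner assignments called in the reference run, the success probability is thus $\mathbb E\,G/(2^{n-1}b)$. Hence

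$$
N\ge\mathbb E\,G\ge2^{n-2}b. \tag{13}
$$

Let $G'\ge G/b$ be the number of lines on which the reference run calls an inner assignment. The answer at $(\omega,s)$ is determined by the coins of line $\omega$ up to the first $i$ with $s\notin I_i^\omega$, or by all $d$ coins if there is no such $i$.

Reveal the coins only as the calls require them. Each newly revealed coin excludes $s$ with probability $1/2$, so a call reveals at most two new coins in expectation. After a call at an inner assignment, all $d$ coins of its line are revealed. With (13), this gives

$$
2N\ge d\,\mathbb E\,G'\ge2^{n-2}d. \tag{14}
$$

If $b=R$, then (13) gives $N\ge D/2$. Otherwise $b=\kappa+1$ and $d\ge L-\log_2b\ge L-b$. Averaging the lower bounds on $N$ from (13) and (14), we obtain

$$
N\ge2^{n-4}(2b+d)\ge2^{n-4}(\kappa+1+L).\qquad∎
$$

Since $\nu^{\rm H}\le\nu^{\rm GBD}\le\nu$, the lower bound also applies in the setting of Theorem 3.1. Taking $\kappa\ge R-1$ in (13) shows that small residuals alone do not help: without a fault budget, half of all assignments may have to be visited.

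## 5 Conclusions and final remarks

Equivalence and finite termination for inexact OA and GBD survive any prescribed number of faulty subproblems, including false reports of infeasibility, once the master problem may disregard that many blocks. On the boxes of Section 4, the worst-case number of solver calls is

$$
\Theta\big(\min\{D,\ 2^n(\kappa+1+L)\}\big),
$$

with absolute constants. The upper bound holds for every polytope $X$, although particular polytopes may need fewer calls.

We have not bounded the work in Steps 1 and 4 of Algorithm 2.1, which as written range over all assignments, and we make no claim about practical performance. The bound (9) improves on enumeration only when $D$ is large compared with $2^n(\kappa+1)$. For purely binary problems, Theorem 4.1 with $R=2$ shows that a constant fraction of the assignments is needed in the worst case. Finally, we do not know whether $n^2$ can be replaced by $1$ in Theorem 2.1.

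## A Appendix

### A.1 Rounding a fractional family of cuts

The following lemma uses the double sampling method of Vapnik and Chervonenkis, as applied to geometric covering in [14].

**Lemma A.1** *Let $q\ge1000n^2$, let $\xi\in[0,1]^J$ satisfy $\sum_l\xi_l\le2^nq$, and define $Z_0$ by (7). Then there is $Q_1\subseteq J$ with $|Q_1|\le2^{n+2}q$ and $N_{Q_1}(x)>q/32$ for all $x\in Z\setminus Z_0$.*

**Proof.** Draw independent sets $Q_1$ and $Q_2$, each containing index $l$ independently with probability $\xi_l$. By Markov's inequality, each has more than $2^{n+2}q$ elements with probability at most $1/4$. Consider two events:

- $\mathcal E$: $|Q_1|\le2^{n+2}q$, and some $x\in Z\setminus Z_0$ has $N_{Q_1}(x)\le q/32$.
- $\mathcal E'$: $|Q_1\cup Q_2|\le2^{n+3}q$, and some $x\in Z$ has $N_{Q_1}(x)\le q/32$ and $N_{Q_2}(x)\ge q/8$.

It suffices to prove $\Pr(\mathcal E)\le1/2$.

Condition on a set $Q_1$ for which $\mathcal E$ holds, and fix a witness $x$. The variable $N_{Q_2}(x)$ has mean at least $q/4$ and variance at most its mean. By Chebyshev's inequality, it is below $q/8$ with probability at most $16/q\le1/4$. Together with the size bound on $Q_2$, this gives $\Pr(\mathcal E')\ge\Pr(\mathcal E)/2$.

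Now condition instead on $Q_1\cup Q_2$, of size at most $2^{n+3}q$, and on $Q_1\cap Q_2$. The indices in the symmetric difference are assigned to $Q_1$ or $Q_2$ by independent fair coins. Fix $x$. Let $s$ of these indices satisfy $x\in H_l$, and let $s_1$ of those go to $Q_1$. If $x$ witnesses $\mathcal E'$, then $s\ge3q/32$ and $s_1\le s/5$. By Hoeffding's inequality, this has probability at most

$$
\exp(-0.18\cdot3q/32)\le e^{-q/60}.
$$

This event depends on $x$ only through the set of $l\in Q_1\cup Q_2$ with $x\in H_l$. Enlarge each proper halfspace $H_l$ slightly, so that it contains the same points of $Z$ and has none on its boundary. An arrangement of $r$ hyperplanes in $\mathbb R^n$ has at most $(r+1)^n$ open regions, so at most $(2^{n+4}q)^n$ such sets occur. Therefore

$$
\Pr(\mathcal E)\le2\,(2^{n+4}q)^n e^{-q/60}.
$$

For $q\ge1000n^2$, we have $\ln4+n(n+4)\ln2\le5n^2\le0.005q$. Since $\ln q/\sqrt q$ decreases for $q\ge1000$, we also have $n\ln q\le q\ln(1000)/1000\le0.007q$. As $0.012<1/60$, it follows that $\Pr(\mathcal E)\le1/2$. ∎

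## References

[1] I. Aliev, R. Bassett, J. A. De Loera, and Q. Louveaux. A quantitative Doignon–Bell–Scarf theorem. *Combinatorica* 37 (2017).

[2] B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *Proc. SODA*, 2009.

[3] A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153.

[4] A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.* 27 (2017).

[5] D. E. Bell. A theorem concerning the integer lattice. *Stud. Appl. Math.* 56 (1977).

[6] P. Bonami et al. An algorithmic framework for convex mixed integer nonlinear programs. *Discrete Optim.* 5 (2008).

[7] G. S. Brodal et al. Optimal resilient dynamic dictionaries. *Proc. ESA*, 2007.

[8] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.* 18 (1979).

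[9] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3 (1973).

[10] M. A. Duran and I. E. Grossmann. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. *Math. Program.* 36 (1986).

[11] I. Finocchi and G. F. Italiano. Sorting and searching in faulty memories. *Algorithmica* 52 (2008).

[12] R. Fletcher and S. Leyffer. Solving mixed integer nonlinear programs by outer approximation. *Math. Program.* 66 (1994).

[13] A. M. Geoffrion. Generalized Benders decomposition. *J. Optim. Theory Appl.* 10 (1972).

[14] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2 (1987).

[15] P. Kerger, M. Molinaro, H. Jiang, and A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. *Proc. ICML*, 2024.

[16] A. Krishnamurthy, T. Lykouris, C. Podimata, and R. Schapire. Contextual search in the presence of adversarial corruptions. arXiv:2002.11650.

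[17] M. Li and L. N. Vicente. Inexact solution of NLP subproblems in MINLP. *J. Global Optim.* 55 (2013).

[18] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.* 14 (1995).

[19] R. Paes Leme, C. Podimata, and J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.

[20] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *J. Comput. System Sci.* 20 (1980).

[21] R. A. Servedio. Smooth boosting and learning with malicious noise. *J. Mach. Learn. Res.* 4 (2003).

[22] E. Tamm and J. Kronqvist. Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897.

[23] W. van Ackooij, A. Frangioni, and W. de Oliveira. Inexact stabilized Benders' decomposition approaches with application to chance-constrained problems with finite support. *Comput. Optim. Appl.* 65 (2016).
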